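\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mrm}{\mathrm}
\newcommand{\nom}{{\mathrm{nom}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Vt}{V_{\mathrm t}}
\newcommand{\It}{I_{\mathrm t}}
\newcommand{\tht}{\theta_{\mathrm t}}
\newcommand{\pht}{\phi_{\mathrm t}}

\title{PMU-based dynamic state and parameter estimation in power systems -- Order-optimal error bounds under bounded noise without persistence of excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz-Meyer, Suchantke and Schiffer studied an estimator that recovers the states and mechanical parameters of a synchronous generator from phasor measurement unit (PMU) data. They showed that its errors are ultimately bounded if the noise is sufficiently small and the regressor is persistently exciting. We remove both conditions by replacing the adaptive part of the estimator with a recursion that stores three rows of data. We also determine the attainable accuracy up to a constant factor.

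The setting is the third-order flux-decay model with continuous-time measurements, bounded terminal signals, an internal voltage bounded away from zero, and known bounds on the speed deviation and on the constant mechanical parameters. The error bounds hold on each trajectory, at each time and for each noise level not below a chosen resolution, which may be zero. The estimator is told neither the noise level nor the excitation level. For noise levels up to one per unit and trajectories with a margin to the operating limits, its worst-case error near the trajectory is within a constant factor of that of the best causal estimator. This lower bound treats the network and the generator's controls as unknown.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Stability studies require the inertia, the damping and the current state of generators whose documentation is often unavailable to the system operator. The method of \cite{LM20,LM22} reconstructs these quantities from a PMU at the generator terminal. It combines an algebraic observer with an adaptive speed observer based on dynamic regressor extension and mixing (DREM) \cite{DREM}. Its errors were shown in \cite[Corollary 1]{LSS} to be ultimately bounded under sufficiently small noise and persistence of excitation (PE).

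A generator, however, is typically excited strongly during a few events and only weakly in between. Moreover, ultimate boundedness does not tell whether another estimator could extract much more from the same record. One would therefore like a bound that needs no excitation and that matches the information in the data.

Several results address parts of this problem. The generator observer in \cite{Nugroho} has a guaranteed error level for known machine parameters. The hybrid estimator in \cite{JSS} uses measurements of the full state. It is input-to-state stable under PE, while under finite excitation its bound involves the integral of the noise. The laws in \cite{GL} make the parameter error arbitrarily small under PE and independence conditions on the noise. The moving horizon estimator in \cite{MKZ} dispenses with PE, provided that some estimator with a state error proportional to the noise exists. The continuous-time analog of this premise fails for the shaft speed, see Proposition~\ref{pro:rates}.

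In set-membership estimation, fitting the entire record is known to be optimal within a factor of two \cite{MV,TDT}. Concurrent learning \cite{CJ} and online coreset selection \cite{coreset} retain selected data instead. We are not aware of an earlier fixed-memory estimator for the present problem whose errors are matched by a lower bound trajectory by trajectory.

\subsection{Contributions}
We use the model and the measurements of \cite{LSS} within the operating limits of Definition~\ref{def:adm}. In addition to \cite{LSS}, we assume that bounds on the speed deviation and on the two mechanical parameters are known. Remark~\ref{rem:prior} shows that this knowledge is unnecessary under the hypotheses of \cite{LSS}. The results are the following.
\begin{enumerate}
\item We keep the algebraic observer and redesign the adaptive one, using six filter states and three stored rows of four numbers. For the three states and the two parameters we prove explicit error bounds at all times, without any excitation condition. They hold for every noise level $\nu\ge\kappa$, where the resolution $\kappa$ is zero or any power of two. The constants and the memory do not depend on $\kappa$.
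\item For $\nu\le1$ and every trajectory with a margin to the limits, we prove matching lower bounds on the worst-case error near that trajectory. They apply to all causal estimators, including those that know $\nu$ and have unlimited memory, if the network and the controls are unknown.
\item Suppose that the accelerating torque and its first $n$ derivatives are bounded and that the excitation level is at least $\mu\ge0$. For small $\nu+\mu$, the optimal ultimate errors are of order $\nu/(\nu+\mu)$ for the parameter pair and $\nu/(\nu+\mu)^{1/(n+2)}$ for the speed. We also give records with arbitrarily small noise on which the observer of \cite{LSS} diverges, whereas the new ultimate errors are $O(\nu)$.
\end{enumerate}

Several ingredients are borrowed. Treating the initial speed as a parameter follows \cite{GPEBO}. Renewing a stored row only when its size has doubled, and recursing on the dimension, adapts Chan's streaming technique for directional widths \cite{Chan}. The lower bound combines the classical two-point argument \cite{MV} with a B\'ezout identity for a stable coprime factorization \cite{Vidyasagar}. The exponent obtained for $\mu=0$ is familiar from robust differentiation \cite{Levant,SH}.

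Section~\ref{sec:model} fixes the model. Section~\ref{sec:est} contains the estimator and the main result, Corollary~\ref{cor:main}. Two case studies follow in Section~\ref{sec:cases}, and Section~\ref{sec:concl} concludes.

\section{Model of the generator and its measurements}\label{sec:model}
Let $x_1$ be the rotor angle, $x_2$ the deviation of the shaft speed from the synchronous speed $\omega_\mrm{s}$, and $x_3$ the quadrature-axis internal voltage. The third-order flux-decay model \cite{Sauer,LSS} reads
\begin{subequations}\label{eq:model}
\begin{align}
\dot x_1&=x_2,\\
\dot x_2&=-a_1x_2+a_2u,\qquad u:=T_\mrm{m}-T_\mrm{e},\label{eq:x2}\\
T'_\mrm{d0}\dot x_3&=-x_3-(x_\mrm{d}-x'_\mrm{d})\It\sin(x_1-\pht)+E_\mrm{f}.\label{eq:x3}
\end{align}
\end{subequations}
The unknown constants $a_1=\omega_\mrm{s}D/(2H)$ and $a_2=\omega_\mrm{s}/(2H)$ encode the damping $D$ and the inertia $H$. Furthermore, $T_\mrm{m}$ is the mechanical torque, $E_\mrm{f}$ is the field voltage, and $\Vt\ee^{\jj\tht}$ and $\It\ee^{\jj\pht}$ are the terminal phasors. The reactances $x_\mrm{d},x'_\mrm{d},x_\mrm{q}$ and the stator resistance $R_\mrm{s}\ge0$ are known. The time constant $T'_\mrm{d0}$ is not needed.

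With $Z_\mrm{q}:=R_\mrm{s}+\jj x_\mrm{q}$, the stator equation is
\begin{equation}\label{eq:stator}
\begin{split}
\psi^\nom&:=Z_\mrm{q}\It\ee^{\jj\pht}+\Vt\ee^{\jj\tht}=E\ee^{\jj x_1},\\
E&:=x_3+(x_\mrm{q}-x'_\mrm{d})\It\sin(x_1-\pht).
\end{split}
\end{equation}
The air-gap torque is $T_\mrm{e}=E\It\cos(x_1-\pht)$. Multiplying \eqref{eq:stator} by $\It\ee^{-\jj\pht}$ and taking real parts gives
\begin{equation}\label{eq:Te}
T_\mrm{e}=R_\mrm{s}\It^2+\Vt\It\cos(\tht-\pht).
\end{equation}
The terminal powers are $P_\mrm{t}+\jj Q_\mrm{t}=\Vt\It\ee^{\jj(\tht-\pht)}$.

A \emph{trajectory} consists of a pair $(a_1,a_2)$ and of measurable signals on $[0,\infty)$ that satisfy \eqref{eq:model}--\eqref{eq:Te}, with $T_\mrm{m}$ and $E_\mrm{f}$ locally bounded. No model of the network, the exciter, the stabilizer or the governor is imposed.

\begin{definition}\label{def:adm}
Fix positive numbers $\bar V,\bar I,\underline E,\Omega$ and $\underline a_i<\bar a_i$, $i=1,2$. A trajectory is \emph{admissible} if $a_i\in[\underline a_i,\bar a_i]$ and, at all times,
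\[
0\le\Vt\le\bar V,\quad 0\le\It\le\bar I,\quad E\ge\underline E,\quad |x_2|\le\Omega.
\]
It has a \emph{margin} if, in addition, $|x_2|\le\Omega/2$ and $\min\{E,x_3\}\ge2\underline E$ at all times.
\end{definition}

We assume that admissible trajectories exist. The available record comprises the six PMU channels and the torque estimate of \cite{LSS}:
\begin{equation}\label{eq:y}
y=\begin{bmatrix}\Vt&\tht&\It&\pht&P_\mrm{t}&Q_\mrm{t}&T_\mrm{m}\end{bmatrix}^\top+w.
\end{equation}
The noise has \emph{level} $\nu\ge0$ if it is measurable and $|w_i(t)|\le\nu$ for all $i$ and $t$, in per unit or radians. A \emph{causal estimator} is any map whose output at time $t$ depends only on the restriction of $y$ to $[0,t]$. For such an estimator, only the noise on $[0,t]$ matters at time $t$.

Differences of rotor angles are taken modulo $2\pi$, in $(-\pi,\pi]$. We write $\tilde f=\hat f-f$ for estimation errors and $|\cdot|_1$, $|\cdot|_\infty$ for the usual vector norms. We fix a filter pole
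\begin{equation}\label{eq:lambda}
\lambda\ge\max\{4\Omega/\pi,\ \bar a_1\}.
\end{equation}
Unless stated otherwise, a \emph{constant} depends only on $\lambda$, the known electrical parameters and the numbers in Definition~\ref{def:adm}.

\section{Order-optimal state and parameter estimation under bounded noise}\label{sec:est}
We treat the algebraic observer first, then the adaptive estimator, and finally the lower bounds.

\subsection{Error bounds for the algebraic observer for $x_1$ and $x_3$}
Following \cite{LM22,LSS}, set $\psi:=Z_\mrm{q}y_3\ee^{\jj y_4}+y_1\ee^{\jj y_2}$ and
\begin{equation}\label{eq:alg}
\begin{split}
\hat x_1&=\arg\psi\qquad(\arg0:=0),\\
\hat x_3&=|\psi|-(x_\mrm{q}-x'_\mrm{d})y_3\sin(\hat x_1-y_4),\\
\hat u&=y_7-R_\mrm{s}y_3^2-y_1y_3\cos(y_2-y_4).
\end{split}
\end{equation}
The next statement is a quantitative form of \cite[Proposition 1]{LSS} that avoids small-angle expansions.

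\begin{proposition}\label{pro:alg}
On every admissible trajectory and for noise of any level $\nu$,
\[
|\tilde x_1|\le c_1\nu,\quad|\tilde x_3|\le c_3\nu,\quad|\tilde u|\le c_u\nu\max\{1,\nu\},
\]
where $c_\psi:=|Z_\mrm{q}|(1+\bar I)+1+\bar V$, $c_1:=\pi c_\psi/\underline E$ and
\begin{align*}
c_3&:=c_\psi+|x_\mrm{q}-x'_\mrm{d}|\big(1+\bar I(1+c_1)\big),\\
c_u&:=2+R_\mrm{s}(2\bar I+1)+\bar V+\bar I+2\bar V\bar I.
\end{align*}
\end{proposition}

\begin{proof}
Since $|\ee^{\jj\alpha}-1|\le|\alpha|$, we have $|y_3\ee^{\jj y_4}-\It\ee^{\jj\pht}|\le(1+\bar I)\nu$, and likewise for the voltage. Hence $\eta:=|\psi-\psi^\nom|\le c_\psi\nu$. If $\eta<E$, then $|\tilde x_1|\le\arcsin(\eta/E)\le\pi\eta/E$. Otherwise $|\tilde x_1|\le\pi\le\pi\eta/E$. This proves the first bound.

The second follows from $\big||\psi|-E\big|\le\eta$ and
\[
|y_3\sin(\hat x_1-y_4)-\It\sin(x_1-\pht)|\le\nu+\bar I(c_1+1)\nu.
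\]
Finally, \eqref{eq:Te} gives
\[
|\tilde u|\le\nu+R_\mrm{s}(2\bar I+\nu)\nu+(\bar V+\bar I+\nu)\nu+2\bar V\bar I\nu.\qedhere
\]
\end{proof}

\subsection{Error bounds for a redesigned adaptive state and parameter estimator}
We estimate the vector
\begin{align*}
\vartheta&:=\begin{bmatrix}a_1&a_2&x_2(0)\end{bmatrix}^\top\in\Theta,\\
\Theta&:=[\underline a_1,\bar a_1]\times[\underline a_2,\bar a_2]\times[-\Omega,\Omega].
\end{align*}
Let $D_\Theta$ be the diameter of $\Theta$ in $|\cdot|_1$. Let $\cG$ be the filter $1/(s+\lambda)$ with zero initial state. Its gain in the supremum norm is at most $1/\lambda$ on every interval $[0,t]$. Define
\begin{equation}\label{eq:filters}
\begin{split}
q&=\arcsin\big(\sin(\hat x_1-\chi)\big),\\
\dot\chi&=\lambda q,\qquad\chi(0)=\hat x_1(0),\\
\varphi&=\begin{bmatrix}-q&\cG[\hat u]&\ee^{-\lambda t}\end{bmatrix}^\top,\\
\xi&=\cG[\varphi],\qquad z=q+\lambda\xi_1.
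\end{split}
\end{equation}
The first two lines form a phase-locked loop, so $\hat x_1$ need not be unwrapped. The differential equation for $\chi$ is globally Lipschitz in $\chi$ and has a unique solution.

The nominal signals $\varphi^\nom,\xi^\nom,z^\nom$ are defined by the last two lines of \eqref{eq:filters}, with $q^\nom:=\cG[x_2]$ and $u$ in place of $q$ and $\hat u$.

\begin{lemma}\label{lem:reg}
On every admissible trajectory,
\begin{equation}\label{eq:ident}
x_2=\lambda q^\nom+\vartheta^\top\varphi^\nom,\qquad z^\nom=\vartheta^\top\xi^\nom,
\end{equation}
and $|\varphi^\nom|_\infty\le\Phi:=\max\{1,3\Omega/\underline a_2\}$. For noise of level $\nu\le1$,
\begin{equation}\label{eq:noise}
\begin{gathered}
|\varphi-\varphi^\nom|_\infty\le c_\varphi\nu,\quad|\xi-\xi^\nom|_\infty\le c_\varphi\nu/\lambda,\\
|z-\vartheta^\top\xi|\le c_z\nu,
\end{gathered}
\end{equation}
with $c_\varphi:=\max\{6c_1,c_u/\lambda\}$ and $c_z:=\big(2+(\bar a_1+\bar a_2)/\lambda\big)c_\varphi$.
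\end{lemma}

\begin{proof}
Every locally absolutely continuous function $f$ satisfies
\begin{equation}\label{eq:parts}
\cG[\dot f]=f-\lambda\cG[f]-f(0)\ee^{-\lambda t}.
\end{equation}
Applying $\cG$ to \eqref{eq:x2} therefore gives the first identity in \eqref{eq:ident}. It can be written as $\dot q^\nom=\vartheta^\top\varphi^\nom$, and applying $\cG$ again gives the second. By \eqref{eq:lambda}, $|q^\nom|\le\Omega/\lambda\le\pi/4$ and
\[
a_2|\varphi_2^\nom|=|x_2-(\lambda-a_1)q^\nom-x_2(0)\ee^{-\lambda t}|\le3\Omega.
\]
Thus $|\varphi^\nom|_\infty\le\Phi$.

If $c_1\nu>\pi/8$, then $|q-q^\nom|\le3\pi/4\le6c_1\nu$. Otherwise, let $v$ solve $\dot v=\lambda(\tilde x_1-v)$ with $v(0)=\tilde x_1(0)$, so that $|v|\le c_1\nu$. Put
\[
q^\circ:=q^\nom+\tilde x_1-v,\qquad\chi^\circ:=x_1-q^\nom+v.
\]
Then $|q^\circ|\le\pi/2$ and $\dot\chi^\circ=\lambda q^\circ$. Modulo $2\pi$, we also have $\hat x_1-\chi^\circ=q^\circ$ and $\chi^\circ(0)=\hat x_1(0)$. Uniqueness in \eqref{eq:filters} yields $q=q^\circ$, and hence $|q-q^\nom|\le2c_1\nu$.

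The first two bounds in \eqref{eq:noise} now follow from Proposition~\ref{pro:alg} and the gain of $\cG$. They imply $|z-z^\nom|\le2c_\varphi\nu$. Together with \eqref{eq:ident} and $\xi_3=\xi_3^\nom$, this gives the last bound.
\end{proof}

The history of the regression is compressed by an online Gaussian elimination. A \emph{row} is a vector $r=(\bar r,r_4)\in\mathbb R^3\times\mathbb R$. Its residual at $\zeta\in\mathbb R^3$ is $e(r,\zeta):=r_4-\zeta^\top\bar r$. We call a row-valued signal \emph{regular} if $\bar r$ is locally bounded and left-continuous, $\bar r(0)=0$, and at every $t$ the right limit of $\bar r$ exists and equals $\bar r(t)$ or $0$. The signal $(\xi,z)$ is regular, because $\xi$ is continuous and starts at zero.

Choose a resolution $\kappa$ that is zero or an integer power of two, and let $\mathbb L:=\{2^i:i\in\mathbb Z,\ 2^i\ge\kappa\}$. For a regular signal $r$, $k\in\{1,2,3\}$ and $\ell\in\mathbb L$, put
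\[
\tau_k(\ell):=\inf\{t\ge0:|r_k(t)|\ge\ell\}\in[0,\infty].
\]
Then
\begin{equation}\label{eq:hit}
\begin{gathered}
|r_k(t)|\le\ell\quad\text{for }t\le\tau_k(\ell),\\
|r_k(\tau_k(\ell))|=\ell\quad\text{if }\tau_k(\ell)<\infty.
\end{gathered}
\end{equation}
The inequality follows from left-continuity and $\bar r(0)=0$. If it were strict at $\tau_k(\ell)$, the condition on right limits would keep it strict slightly longer, contradicting the definition of $\tau_k(\ell)$.

An \emph{elimination stage} maps $r$ to a stored row $p$ and an output $r^+$. Let $t_0:=\min_k\inf_{\ell\in\mathbb L}\tau_k(\ell)$, and let $k$ be the smallest minimizing index. For $t\le t_0$, set $p(t)=r^+(t)=0$. For $t>t_0$, there is a unique $\ell\in\mathbb L$ with $\tau_k(\ell)<t\le\tau_k(2\ell)$, and we set
\begin{equation}\label{eq:stage}
p(t)=r(\tau_k(\ell)),\qquad r^+(t)=r(t)-\frac{r_k(t)}{p_k(t)}\,p(t).
\end{equation}
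In words, the stage overwrites $p$ with the current row whenever $|r_k|$ reaches $2|p_k|$, and it uses $p$ to eliminate column $k$. This map is causal. By \eqref{eq:hit},
\begin{equation}\label{eq:mult}
|\bar r(t)|_\infty\le\kappa\ \ (t\le t_0),\qquad\Big|\frac{r_k(t)}{p_k(t)}\Big|\le2\ \ (t>t_0).
\end{equation}

We connect three stages in series. Stage $i$ has input $r^{(i)}$, stored row $p^{(i)}$ and output $r^{(i+1)}$, and $r^{(1)}:=(\xi,z)$. The estimates are
\begin{equation}\label{eq:est}
\begin{split}
J_t(\zeta)&:=\max_{i=1,2,3}3^{1-i}\,|e(p^{(i)}(t),\zeta)|,\\
\hat\vartheta(t)&\in\operatorname*{arg\,min}_{\zeta\in\Theta}J_t(\zeta),\qquad\hat a_i:=\hat\vartheta_i,\\
\hat x_2&:=\operatorname{sat}\big(\lambda q+\hat\vartheta^\top\varphi\big).
\end{split}
\end{equation}
Here $\operatorname{sat}$ is the projection onto $[-\Omega,\Omega]$, and ties are broken by a fixed rule. The minimization is a linear program in four variables, which is solved only when a stored row changes.

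\begin{remark}
If $\kappa>0$ and $\xi$ is bounded, each stage stores a row only $O(\log(2+\sup_t|\xi|_\infty/\kappa))$ times over the infinite horizon. The choice $\kappa=0$ is a mathematical idealization: formula \eqref{eq:stage} remains well defined, but the storing times accumulate at $t_0$ from the right. The proofs cover both cases.
\end{remark}

\begin{lemma}\label{lem:elim}
Each stage maps regular signals to regular signals, so the series connection is well defined. Suppose that $|z-\vartheta^\top\xi|\le\rho$ on $[0,t]$. Then $J_t(\vartheta)\le\rho$, and every $h\in\mathbb R^3$ with $J_t(\vartheta+h)\le\rho$ satisfies
\[
\max_{0\le\sigma\le t}|h^\top\xi(\sigma)|\le\max\{324\rho,\ 9\kappa|h|_1\}.
\]
\end{lemma}

\begin{proof}
\emph{Regularity.} By \eqref{eq:mult},
\begin{equation}\label{eq:three}
|\bar r^+(t)|_\infty\le3\sup_{\sigma\le t}|\bar r(\sigma)|_\infty.
\end{equation}
The output vanishes up to time $t_0$. On each interval $(\tau_k(\ell),\tau_k(2\ell)]$, $\bar r^+$ is the image of $\bar r$ under a fixed linear map. This gives left-continuity, and the required right limits at interior points. The map annihilates $\bar r(\tau_k(\ell))$, so the right limit at the left endpoint is zero. Only the point $t_0$ in the case $\kappa=0$ remains. There $\bar r=0$ on $[0,t_0]$, so the right limit of $\bar r$ is zero. By \eqref{eq:three}, so is that of $\bar r^+$.

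\emph{Residuals.} Stored rows are zero or past inputs, and the residual is linear in the row. Hence \eqref{eq:stage} and \eqref{eq:mult} give $|e(r^{(i)},\vartheta)|\le3^{i-1}\rho$ on $[0,t]$, by induction on $i$. Therefore $J_t(\vartheta)\le\rho$. Subtracting the residuals at $\vartheta$ and $\vartheta+h$ yields
\[
P_i:=|h^\top\bar p^{(i)}(t)|\le2\cdot3^{i-1}\rho.
\]

\emph{Discarded rows.} Let $N_i:=\sup_{\sigma\le t}|h^\top\bar r^{(i)}(\sigma)|$. A stage with $t_0=\infty$ has zero output. Any other stage eliminates a column that is not identically zero in its input, and it preserves identically zero columns. Thus $N_4=0$.

When stage $i$ overwrites $p_\mrm{old}$ with $p_\mrm{new}$ at a time before $t$, its output at that instant is $p_\mrm{new}\pm2p_\mrm{old}$, by \eqref{eq:hit} and \eqref{eq:stage}. Consequently,
\[
|h^\top\bar p_\mrm{old}|\le\tfrac12\big(|h^\top\bar p_\mrm{new}|+N_{i+1}\big).
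\]
Only finitely many overwrites occur between any $\sigma>t_0$ and $t$. Backward induction over them gives
\[
|h^\top\bar p^{(i)}(\sigma)|\le\max\{P_i,N_{i+1}\},\qquad\sigma\le t.
\]
Solving \eqref{eq:stage} for $r$ and using \eqref{eq:mult}, we obtain
\[
N_i\le\max\big\{\kappa|h|_1,\ N_{i+1}+2\max\{P_i,N_{i+1}\}\big\}.
\]
With $B:=\max\{36\rho,\kappa|h|_1\}$, this gives $N_3\le B$, then $N_2\le3B$, and finally $N_1\le9B$.
\end{proof}

To state the error bounds, we associate with an admissible trajectory the seminorm and the set
\begin{equation}\label{eq:K}
\begin{split}
\|h\|_t&:=\max_{0\le\sigma\le t}|h^\top\xi^\nom(\sigma)|,\\
K_t(\nu)&:=\{h\in\mathbb R^3:\vartheta+h\in\Theta,\ \|h\|_t\le\nu\}.
\end{split}
\end{equation}
The set $K_t(\nu)$ is compact and convex, and it contains the origin. The \emph{error scales} of the trajectory are
\begin{equation}\label{eq:R}
\begin{split}
\cR_{x_1}(t,\nu)&=\cR_{x_3}(t,\nu):=\nu,\\
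\cR_{a_i}(t,\nu)&:=\max_{h\in K_t(\nu)}|h_i|,\qquad i=1,2,\\
\cR_{x_2}(t,\nu)&:=\lambda\nu+\max_{h\in K_t(\nu)}|h^\top\varphi^\nom(t)|.
\end{split}
\end{equation}

\begin{proposition}\label{pro:upper}
Let $C_0:=2+324c_z+D_\Theta\big(9+(c_\varphi+\Phi)/\lambda\big)$. On every admissible trajectory, for noise of any level $\nu\ge\kappa$ and for all $t\ge0$, the estimates \eqref{eq:est} satisfy
\[
|\tilde a_i(t)|\le C_0\cR_{a_i}(t,\nu),\qquad|\tilde x_2(t)|\le C_0\cR_{x_2}(t,\nu).
\]
\end{proposition}

\begin{proof}
Put $h:=\hat\vartheta(t)-\vartheta$, and first let $\nu\le1$. Lemmas~\ref{lem:reg} and \ref{lem:elim} give $J_t(\hat\vartheta(t))\le J_t(\vartheta)\le c_z\nu$, and then
\begin{equation}\label{eq:key}
\|h\|_t\le324c_z\nu+(9\kappa+c_\varphi\nu/\lambda)|h|_1.
\end{equation}
Since $|h|_1\le D_\Theta$ and $\kappa\le\nu$, we have $\|h\|_t\le C_0\nu$. By convexity of $\Theta$, it follows that $h/C_0\in K_t(\nu)$. This proves the bound for $\tilde a_i$.

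Saturation does not increase the speed error. By \eqref{eq:ident}, the error before saturation is
\begin{equation}\label{eq:x2err}
\lambda(q-q^\nom)+\hat\vartheta^\top(\varphi-\varphi^\nom)+h^\top\varphi^\nom.
\end{equation}
As $\varphi_3=\varphi_3^\nom$, the first two terms contribute at most $(\lambda+\bar a_1+\bar a_2)c_\varphi\nu\le c_z\lambda\nu$. The last term is bounded by using $h/C_0\in K_t(\nu)$. This proves the bound for $\tilde x_2$.

If $\nu>1$, then $\|h\|_t\le\Phi D_\Theta/\lambda\le C_0\nu$, so again $h/C_0\in K_t(\nu)$. Moreover, $|\tilde x_2|\le2\Omega\le2\lambda\nu$.
\end{proof}

\subsection{Lower bounds for arbitrary estimators}
We call an admissible trajectory a \emph{$(t,\nu)$-neighbor} of a given one if their noise-free records \eqref{eq:y} differ by at most $\nu$ in every entry on $[0,t]$. Quantities belonging to a neighbor carry a star. The next result shows that the scales \eqref{eq:R} reflect an ambiguity of the nonlinear model itself and are not caused by the filters.

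\begin{proposition}\label{pro:lower}
There is a constant $c_0>0$ with the following property. For every trajectory with a margin, all $t\ge0$, all $\nu\in[0,1]$ and each $f\in\{x_1,x_2,x_3,a_1,a_2\}$, some $(t,\nu)$-neighbor satisfies
\[
|f^*(t)-f(t)|\ge c_0\cR_f(t,\nu).
\]
\end{proposition}

\begin{proof}
Put $M_0:=\bar V+\bar I+2R_\mrm{s}\bar I^2+2\bar V\bar I$ and
\[
\varepsilon:=\min\Big\{\frac13,\ \frac{\underline a_2}{5\lambda^2},\ \frac{\Omega}{12\Phi D_\Theta},\ \frac{\Omega}{2\lambda},\ \frac1{M_0}\Big\}.
\]
Let $\vartheta+h\in\Theta$ and $a_i^*:=a_i+h_i$. Add a function $d$ to each of $x_1,\tht,\pht$, add $\dot d$ to $x_2$, and add a function $b$ to $T_\mrm{m}$. This preserves \eqref{eq:x3} and \eqref{eq:stator}, and it leaves $\Vt,\It,P_\mrm{t},Q_\mrm{t},E,T_\mrm{e}$ unchanged. The result solves \eqref{eq:x2} with the parameters $a_i^*$ if
\begin{equation}\label{eq:match}
\ddot d+a_1^*\dot d-a_2^*b=-h_1x_2+h_2u.
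\end{equation}
It is then a $(t,\nu)$-neighbor, provided that
\begin{equation}\label{eq:small}
|d|,|b|\le\nu\ \text{ on }[0,t],\qquad|\dot d|\le\Omega/2\ \text{ on }[0,\infty).
\end{equation}

\emph{Changing the parameters.} Let $h\in\varepsilon K_t(\nu)$ and $g:=h^\top\xi^\nom$. By the definition of the nominal signals,
\begin{equation}\label{eq:g}
\begin{split}
\dot g+\lambda g&=h^\top\varphi^\nom,\\
\ddot g+2\lambda\dot g+\lambda^2g&=-h_1x_2+h_2u.
\end{split}
\end{equation}
Define $v:=(2\lambda-a_1^*)\cG[g]$ and
\[
d:=g+v,\qquad b:=\big((a_1^*-\lambda)\dot v-\lambda^2g\big)/a_2^*.
\]
Since $\ddot v=-\lambda\dot v+(2\lambda-a_1^*)\dot g$, we have
\[
\ddot d+a_1^*\dot d=\ddot g+2\lambda\dot g+(a_1^*-\lambda)\dot v,
\]
and \eqref{eq:match} follows from \eqref{eq:g}.

Write $G(\sigma):=\|h\|_\sigma$. Because $0<a_1^*\le\lambda$, we have $|v|\le2G$ and $|\dot v|\le4\lambda G$. Hence
\[
|d|\le3G,\quad|b|\le\frac{5\lambda^2}{\underline a_2}G,\quad|\dot d-h^\top\varphi^\nom|\le5\lambda G.
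\]
On $[0,t]$ we have $G\le\varepsilon\nu$. At all times, both $|h^\top\varphi^\nom|$ and $\lambda G$ are at most $\varepsilon\Phi D_\Theta$, so $|\dot d|\le6\varepsilon\Phi D_\Theta$. Thus \eqref{eq:small} holds.

Choosing $h/\varepsilon$ as a maximizer in \eqref{eq:R} gives a neighbor with $|a_i^*-a_i|=\varepsilon\cR_{a_i}$. With $S:=\cR_{x_2}-\lambda\nu$, it likewise gives one with
\begin{equation}\label{eq:sep}
|x_2^*(t)-x_2(t)|\ge\varepsilon(S-5\lambda\nu).
\end{equation}

\emph{Changing the angle.} Let $h=0$ and $b:=(\ddot d+a_1\dot d)/a_2$, where $d(\sigma)$ is either $\varepsilon\nu\cos(\lambda(\sigma-t))$ or $\varepsilon\nu\sin(\lambda(\sigma-t))$. Then \eqref{eq:match} holds. So does \eqref{eq:small}, since $|b|\le2\lambda^2\varepsilon\nu/\underline a_2$ and $|\dot d|\le\varepsilon\lambda$. The first choice changes $x_1(t)$ by $\varepsilon\nu$, and the second changes $x_2(t)$ by $\varepsilon\lambda\nu$. The larger of $\varepsilon\lambda\nu$ and the bound in \eqref{eq:sep} is at least
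\[
\tfrac17\varepsilon(S-5\lambda\nu)+\tfrac67\varepsilon\lambda\nu=\tfrac17\varepsilon\cR_{x_2}.
\]

\emph{Changing the voltage.} Multiply $\Vt,\It,x_3,E_\mrm{f}$ by $1-\varepsilon\nu\ge2/3$. Then $E$ is multiplied by this factor, and $P_\mrm{t},Q_\mrm{t},T_\mrm{e}$ by its square. Keep all angles and parameters, and set $T_\mrm{m}^*:=T_\mrm{e}^*+u$. The resulting trajectory is admissible. Each entry of its record changes by at most $\varepsilon M_0\nu\le\nu$, while $x_3$ changes by at least $2\varepsilon\underline E\nu$.

The claim follows with $c_0:=\varepsilon\min\{1/7,2\underline E\}$.
\end{proof}

Propositions~\ref{pro:alg}--\ref{pro:lower} lead to our main result.

\begin{corollary}\label{cor:main}
Let $C:=\max\{c_1,c_3,C_0\}$. Fix an admissible trajectory, a time $t\ge0$, a level $\nu\ge\kappa$ and a quantity $f\in\{x_1,x_2,x_3,a_1,a_2\}$.
\begin{enumerate}
\item[(i)] For all noise of level $\nu$, the estimator \eqref{eq:alg}, \eqref{eq:filters}, \eqref{eq:est} satisfies
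\[
|\hat f(t)-f(t)|\le C\,\cR_f(t,\nu).
\]
\item[(ii)] Suppose that the trajectory has a margin and that $\nu\le1$. Consider the worst-case error in $f(t)$ over all of its $(t,\nu)$-neighbors and all noise of level $\nu$. This error is at most $3C\,\cR_f(t,\nu)$ for the above estimator, and at least $\frac12c_0\cR_f(t,\nu)$ for every causal estimator.
\end{enumerate}
The constants $C$ and $c_0$ do not depend on the trajectory, $t$, $\nu$ or $\kappa$.
\end{corollary}

\begin{proof}
Part (i) restates Propositions~\ref{pro:alg} and \ref{pro:upper}. For (ii), note that on $[0,t]$ the noise-free record of the given trajectory is also a record of any neighbor, with noise of level $\nu$. A causal estimator returns the same value in both situations. The lower bound thus follows from Proposition~\ref{pro:lower} and the triangle inequality.

This common record produces the nominal signals of the given trajectory. Apply Proposition~\ref{pro:alg} and Lemma~\ref{lem:reg} to the neighbor with this record, and put $h:=\vartheta^*-\vartheta$. At time $t$ we obtain
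\begin{gather*}
|x_1^*-x_1|\le c_1\nu,\quad|x_3^*-x_3|\le c_3\nu,\quad\|h\|_t\le c_z\nu,\\
|x_2^*-x_2-h^\top\varphi^\nom|\le c_z\lambda\nu.
\end{gather*}
Hence $h/C_0\in K_t(\nu)$ and $|f^*(t)-f(t)|\le C\cR_f(t,\nu)$.

Conversely, a record of the neighbor with noise of level $\nu$ is, on $[0,t]$, a record of the given trajectory with noise of level $2\nu$. Since $K_t(2\nu)\subseteq2K_t(\nu)$, part (i) gives $|\hat f(t)-f(t)|\le2C\cR_f(t,\nu)$. Adding the two estimates proves the upper bound.
\end{proof}

Because $\cR_{a_i}\le D_\Theta$ and $\cR_{x_2}\le\lambda\nu+\Phi D_\Theta$, part (i) includes boundedness of all errors for bounded noise of any size, without excitation. Part (ii) states that the estimator is within the factor $6C/c_0$ of the best one, even if the competitor is designed for the given trajectory, time and noise level.

\section{Analytical case studies}\label{sec:cases}
Define the \emph{excitation level} of a trajectory by
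\[
\mu(t):=\min_{|h|_1=1}\|h\|_t,\qquad\mu_\infty:=\lim_{t\to\infty}\mu(t).
\]
It is nondecreasing, so one informative event bounds it from below for all later times. Since $\xi^\nom$ is bounded, Dini's theorem gives
\[
\mu_\infty=\min_{|h|_1=1}\ \sup_{\sigma\ge0}|h^\top\xi^\nom(\sigma)|.
\]
Every $h\in K_t(\nu)$ satisfies $\mu(t)|h|_1\le\nu$ and $|h|_1\le D_\Theta$. Therefore
\begin{equation}\label{eq:hmu}
(\nu+\mu(t))\,|h|_1\le(1+D_\Theta)\nu.
\end{equation}
In particular, for $\kappa=\nu=0$ all estimates are exact as soon as $\mu(t)>0$.

The examples below use the following construction. Take a smooth function $x_1$ with $|\dot x_1|\le\Omega$ and parameters $a_i\in[\underline a_i,\bar a_i]$. Freeze $\Vt$, $\It$, $x_3$, $\tht-x_1$ and $\pht-x_1$ at the initial values of one fixed admissible trajectory. Choose the constant $E_\mrm{f}$ that satisfies \eqref{eq:x3}, and set $T_\mrm{m}:=T_\mrm{e}+(\ddot x_1+a_1\dot x_1)/a_2$. This defines an admissible trajectory with rotor angle $x_1$.

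\subsection{Influence of the excitation level on the attainable accuracy}
Fix an integer $n\ge0$ and a number $U>0$. Let $\mathcal C(\mu)$ be the class of admissible trajectories with $\mu_\infty\ge\mu$, $u\in C^n$ and $|u^{(i)}|\le U$ for $0\le i\le n$. The \emph{ultimate error} of an estimator is the supremum of the limit superior of its absolute error, taken over $\mathcal C(\mu)$ and over all noise of level $\nu$. In this subsection, constants may also depend on $n$ and $U$, and $\lesssim$ denotes an inequality up to such a constant.

\begin{proposition}\label{pro:rates}
There is a constant $\delta>0$ such that the following holds for $\nu>0$ and $\mu\ge0$ with $\nu+\mu\le\delta$. Up to constant factors, the infimum of the ultimate error over all causal estimators equals
\begin{align*}
&\frac{\nu}{\nu+\mu}&&\text{for }|\tilde a_1|+|\tilde a_2|,\\
&\frac{\nu}{(\nu+\mu)^{1/(n+2)}}&&\text{for }|\tilde x_2|.
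\end{align*}
If $\kappa\le\nu$, the estimator \eqref{eq:est} attains both orders. It uses none of $\nu,\mu,n,U$.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} For large $t$ we have $\mu(t)\ge\mu/2$. By \eqref{eq:hmu}, every $h\in K_t(\nu)$ then satisfies $|h|_1\lesssim\nu/(\nu+\mu)$. With Proposition~\ref{pro:upper}, this settles the parameter error.

For such an $h$, put $g:=h^\top\xi^\nom$. Lemma~\ref{lem:reg} and \eqref{eq:g} give $|g|,|\dot g|\lesssim|h|_1$. By \eqref{eq:x2}, the derivatives of $x_2$ up to order $n+1$ are bounded by a constant. Differentiating \eqref{eq:g} repeatedly thus yields $|g^{(n+2)}|\lesssim|h|_1$.

Let $\delta\le1$, $t\ge1$ and $\tau:=(\nu+\mu)^{1/(n+2)}$. On $[t-\tau,t]$ we have $|g|\le\nu$, and moreover $|h|_1\tau^{n+2}\lesssim\nu$. The Taylor polynomial of $g$ at $t$ of degree $n+1$ is therefore bounded on this interval by a constant times $\nu$. Rescaling the interval and using the equivalence of norms on polynomials of this degree gives $|\dot g(t)|\lesssim\nu/\tau$. Since $h^\top\varphi^\nom=\dot g+\lambda g$, we conclude that $\cR_{x_2}\lesssim\nu/\tau$.

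\emph{Lower bounds.} Let $a_i=\underline a_i$, and define $\omega_0>0$ by $2(1+a_1)\omega_0^{n+2}=a_2U$. With a constant $M\ge1$ to be fixed below, put
\begin{gather*}
A:=M(\nu+\mu),\qquad\omega:=\omega_0A^{-1/(n+2)},\\
\beta_0:=\min\{1/2,\ \bar a_2/\underline a_2-1\},\qquad\beta:=\beta_0\nu/A.
\end{gather*}
Consider the two trajectories with
\[
x_1=A(\cos t+\cos\omega t),\qquad x_1^*=(1+\beta)x_1,
\]
and with parameters $(a_1,a_2)$ and $(a_1,(1+\beta)a_2)$, respectively. If $A$ is below a constant, then $A\le1$, $\omega\ge2$, and both speeds are at most $3A\omega\le\Omega$. The two trajectories have the same $u$, which satisfies the derivative bounds by the choice of $\omega_0$. Their records differ only in the angles, by at most $2\beta A\le\nu$.

Next we bound their excitation levels. For either trajectory and any $h$, let $G:=\sup_\sigma|h^\top\xi^\nom(\sigma)|$, and let $a_2$ denote that trajectory's own parameter. By \eqref{eq:g}, $h^\top\xi^\nom$ approaches a sum of two sinusoids. The amplitude at frequency one is at most $2G$, as is seen by averaging against $\ee^{-\jj\sigma}$. Hence
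\[
\frac{A}{1+\lambda^2}\,\Big|-\jj h_1+\frac{\jj a_1-1}{a_2}h_2\Big|\le2G.
\]
Taking real and imaginary parts gives $A(|h_1|+|h_2|)\lesssim G$.

By \eqref{eq:parts}, $|q^\nom|\lesssim A$, and hence $|\xi_1^\nom|,|z^\nom|\lesssim A$. Since $x_2(0)=0$, \eqref{eq:ident} gives $|\xi_2^\nom|\lesssim A$ as well. Evaluating $h^\top\xi^\nom$ at time $1/\lambda$, where $\xi_3^\nom=1/(\ee\lambda)$, now shows that $|h_3|\lesssim G$. Thus $\mu_\infty\ge cA$ with a constant $c>0$ that is independent of $M$. Take $M:=\max\{1,1/c\}$, and then take $\delta$ so small that $A$ is as small as required. Both trajectories then belong to $\mathcal C(\mu)$.

The two trajectories admit a common record on $[0,\infty)$ with noise of level $\nu$. Their second parameters differ by $\beta_0\underline a_2\nu/A$, and
\[
\limsup_{t\to\infty}|x_2^*-x_2|\ge\beta A(\omega-1)\ge\beta_0\nu\omega/2.
\]
The ultimate errors of any estimator are at least half of these amounts, which have the claimed orders.
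\end{proof}

For $n=0$, the speed can therefore be estimated with accuracy of order $\sqrt\nu$ without any excitation, although the filter pole is fixed. For $\mu\ge\nu$, its error is of order $\nu/\sqrt\mu$, which is smaller than the parameter error $\nu/\mu$.

\subsection{Comparison with the DREM-based adaptive observer}
Let $\mathcal F:=\lambda^2/(s+\lambda)^2$. Let $\mathcal H=[H_1\ H_2]^\top$ be a stable time-invariant operator, by which we mean causal convolution with finite measures. With gains $\gamma_1,\gamma_2,k_0>0$, the observer of \cite{LSS} is
\begin{equation}\label{eq:old}
\begin{split}
\check z&=\mathcal F[s^2\hat x_1],\qquad\check\xi=\begin{bmatrix}-\mathcal F[s\hat x_1]&\mathcal F[\hat u]\end{bmatrix}^\top,\\
\Xi&=\mathcal H[\check\xi^\top],\quad\Delta=\det\Xi,\quad\mathcal Z=\operatorname{adj}(\Xi)\mathcal H[\check z],\\
\dot{\check a}_i&=-\gamma_i\Delta(\Delta\check a_i-\mathcal Z_i),\\
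\dot x_2^\mrm{I}&=-(\check a_1+k_0)\check x_2+\check a_2\hat u,\quad\check x_2=x_2^\mrm{I}+k_0\hat x_1.
\end{split}
\end{equation}
The analysis in \cite{LSS} rests on exponential stability of the noise-free error system, and thus on PE of the noise-free determinant $\Delta^\nom$.

\begin{remark}\label{rem:prior}
PE of $\Delta^\nom$ implies $\mu_\infty>0$. Indeed, if $\mu_\infty=0$, then $h^\top\xi^\nom\equiv0$ for some $h\ne0$. As $\xi_3^\nom=t\ee^{-\lambda t}$, we have $(h_1,h_2)\ne0$. Up to decaying terms, $\check\xi^\nom$ equals $\lambda^2[\xi_1^\nom\ \xi_2^\nom]^\top$. Hence $\Xi^\nom[h_1\ h_2]^\top\to0$. Multiplication by the bounded adjugate shows that $\Delta^\nom\to0$.

If $\mu_\infty>0$ and the noise is small, no prior bounds need to be known. Suppose, as in \cite{LSS}, that $\hat x_1$ is available as an unwrapped angle, so that $|\hat x_1-x_1|\le c_1\nu$ holds in $\mathbb R$. Take any $\lambda>0$, $q=\hat x_1-\chi$, $\Theta=\mathbb R^3$ and $\kappa=0$, and omit the saturation. Then $q=q^\circ$ in the proof of Lemma~\ref{lem:reg}. Thus \eqref{eq:ident}, \eqref{eq:noise} and \eqref{eq:key} remain valid, and $\varphi^\nom$ is still bounded. Once $\mu(t)>0$ and $\nu\le\min\{1,\lambda\mu(t)/(2c_\varphi)\}$, \eqref{eq:key} gives
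\[
|\hat\vartheta(t)-\vartheta|_1\le648c_z\nu/\mu(t).
\]
By \eqref{eq:x2err}, the speed error is then $O(\nu)$ as well.
\end{remark}

The last result shows why the observer \eqref{eq:old} had to be replaced. Its condition on $\mathcal H$ holds, for instance, if $H_1$ is the identity and $H_2$ is a delay. The mechanism is related to the parameter drift discussed in \cite{MKZ}.

\begin{proposition}\label{pro:old}
Suppose that $\operatorname{Im}\big(\overline{H_1(\jj\omega)}H_2(\jj\omega)\big)\ne0$ for some $\omega>0$. There is a constant $\mu_0>0$ such that, for all gains and every $\nu>0$, some admissible trajectory with $\mu_\infty\ge\mu_0$ and some noise of level $\nu$ have the following properties.
\begin{enumerate}
\item[(i)] Both $\Delta$ and $\Delta^\nom$ converge to a nonzero number, and hence are persistently exciting.
\item[(ii)] The estimate $\check x_2$ diverges exponentially for all but one value of $x_2^\mrm{I}(0)$.
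\item[(iii)] If $\kappa\le\nu$, all errors of the estimator in Corollary~\ref{cor:main} are eventually at most a constant times $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a_i=\underline a_i$. Fix a smooth function $x_1^0\not\equiv0$ supported in $[1,2]$, with $|x_1^0|\le1$ and $|\dot x_1^0|\le\Omega/2$. Suppose that $h^\top\xi^\nom\equiv0$ on the associated trajectory. Restriction to $[0,1]$ gives $h_3=0$. Then \eqref{eq:g} becomes a homogeneous linear differential equation with constant coefficients for $x_1^0$. Since $x_1^0$ is nonzero and compactly supported, all coefficients vanish, so $h_1=h_2=0$. This trajectory therefore has an excitation level $2\mu_0>0$.

Now take $x_1=x_1^0+A\cos\omega t$, and let the only nonzero noise component be
\[
w_7=(a_1+k_0+1)A\omega\sin(\omega t)/a_2.
\]
The signal $\xi^\nom$ changes by $O(A)$, uniformly in time. For small $A>0$, the trajectory is thus admissible, $|x_1|<\pi$, $\mu_\infty\ge\mu_0$ and $|w_7|\le\nu$. Statement (iii) follows from \eqref{eq:hmu} and Corollary~\ref{cor:main}.

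Put $a^\circ:=[-k_0-1\ \ a_2]^\top$. We have $\hat x_1=x_1$, and $\ddot x_1=-a_1^\circ\dot x_1+a_2^\circ\hat u$ for $t\ge2$. Consequently, $\check z-\check\xi^\top a^\circ\to0$ and $\mathcal Z-\Delta a^\circ\to0$. Moreover, $\check\xi$ approaches $\operatorname{Re}(v\ee^{\jj\omega t})$ with
\[
v=A\mathcal F(\jj\omega)\begin{bmatrix}-\jj\omega&(\jj a_1^\circ\omega-\omega^2)/a_2\end{bmatrix}^\top.
\]
The matrix with entries $\operatorname{Re}\big(H_i(\jj\omega)v_k\ee^{\jj\omega t}\big)$ has the constant determinant $-\operatorname{Im}(\overline{H_1}H_2)\operatorname{Im}(\overline{v_1}v_2)$. Hence
\[
\Delta\to\operatorname{Im}\big(\overline{H_1(\jj\omega)}H_2(\jj\omega)\big)\,A^2|\mathcal F(\jj\omega)|^2\omega^3/a_2\ne0.
\]
This limit does not involve $a_1^\circ$, so $\Delta^\nom$ has the same limit. This proves (i).

The update law in \eqref{eq:old} now gives $\check a\to a^\circ$. Thus $x_2^\mrm{I}$ solves a scalar linear equation with bounded forcing, whose coefficient $-(\check a_1+k_0)$ tends to $1$. Such an equation has exactly one bounded solution, and all other solutions diverge exponentially. This proves (ii).
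\end{proof}

Proposition~\ref{pro:old} is consistent with \cite{LSS}, where the permitted noise may depend on the PE level. It shows that the small-noise condition cannot be dropped for \eqref{eq:old}, even after an informative event.

\section{Conclusion}\label{sec:concl}
Within the operating limits of Definition~\ref{def:adm}, a fixed-memory estimator bounds all state and parameter errors without the small-noise and PE conditions of \cite{LSS}. For $\kappa\le\nu\le1$, its worst-case accuracy near every trajectory with a margin is optimal up to a constant factor at every time.

The constants in Corollary~\ref{cor:main} are explicit but conservative, and no numerical evaluation is reported here. The optimality refers to constant parameters, continuous-time records and deterministic bounded noise. Statistical assumptions on the noise, or a model of the network and the controls, may permit smaller errors.

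\begin{thebibliography}{99}

\bibitem{LM20}
M.~N.~L. Lorenz-Meyer, A.~A. Bobtsov, R.~Ortega, N.~Nikolaev, and J.~Schiffer, ``PMU-based decentralized mixed algebraic and dynamic state observation in multi-machine power systems,'' arXiv:2003.13996, 2020.

\bibitem{LM22}
N.~Lorenz-Meyer, R.~Suchantke, and J.~Schiffer, ``Dynamic state and parameter estimation in multi-machine power systems -- Experimental demonstration using real-world PMU-measurements,'' arXiv:2203.14623, 2022.

\bibitem{DREM}
S.~Aranovskiy, A.~Bobtsov, R.~Ortega, and A.~Pyrkin, ``Performance enhancement of parameter estimators via dynamic regressor extension and mixing,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~7, pp.~3546--3550, 2017.

\bibitem{LSS}
N.~Lorenz-Meyer, R.~Suchantke, and J.~Schiffer, ``PMU-based dynamic state and parameter estimation for dynamic security assessment in power systems -- Ultimate boundedness in the presence of measurement noise,'' arXiv:2208.14511, 2022.

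\bibitem{Nugroho}
S.~Nugroho, A.~F. Taha, and J.~Qi, ``Robust dynamic state estimation of synchronous machines with asymptotic state estimation error performance guarantees,'' arXiv:1910.09487, 2019.

\bibitem{JSS}
R.~S. Johnson, A.~Saoud, and R.~G. Sanfelice, ``Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty,'' arXiv:2611.38237, 2026.

\bibitem{GL}
A.~Glushchenko and K.~Lastochkin, ``Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design,'' arXiv:2604.21384, 2026.

\bibitem{MKZ}
S.~Muntwiler, J.~K\"ohler, and M.~N. Zeilinger, ``MHE under parametric uncertainty -- Robust state estimation without informative data,'' arXiv:2312.14049, 2023.

\bibitem{MV}
M.~Milanese and A.~Vicino, ``Optimal estimation theory for dynamic systems with set membership uncertainty: An overview,'' \emph{Automatica}, vol.~27, no.~6, 1991.

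\bibitem{TDT}
D.~N.~C. Tse, M.~A. Dahleh, and J.~N. Tsitsiklis, ``Optimal asymptotic identification under bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~38, no.~8, 1993.

\bibitem{CJ}
G.~Chowdhary and E.~Johnson, ``A singular value maximizing data recording algorithm for concurrent learning,'' in \emph{Proc. American Control Conference}, 2011, pp.~3547--3552.

\bibitem{coreset}
``Online coreset selection for learning dynamic systems,'' arXiv:2506.22804, 2025.

\bibitem{GPEBO}
R.~Ortega, A.~Bobtsov, N.~Nikolaev, J.~Schiffer, and D.~Dochain, ``Generalized parameter estimation-based observers: Application to power systems and chemical--biological reactors,'' \emph{Automatica}, vol.~129, 2021.

\bibitem{Chan}
T.~M. Chan, ``Faster core-set constructions and data-stream algorithms in fixed dimensions,'' \emph{Computational Geometry}, vol.~35, 2006.

\bibitem{Vidyasagar}
M.~Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

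\bibitem{Levant}
A.~Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol.~76, no.~9--10, 2003.

\bibitem{SH}
R.~Seeber and H.~Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' arXiv:2111.12638, 2021.

\bibitem{Sauer}
P.~W. Sauer and M.~A. Pai, \emph{Power System Dynamics and Stability}. Prentice Hall, 1998.

\end{thebibliography}
\end{document}
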